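# State-space realization of generic strictly variation bounding Hankel operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a bound on sign changes that holds for the Hankel operator of a discrete-time single-input single-output system can be made to hold for its state. For almost every system of order $n>k$ with a strictly $(k-1)$-variation bounding Hankel operator, we construct a finite-dimensional time-invariant realization whose state matrix and controllability operator are $(k-1)$-variation bounding. Its observability operator has the same property over any prescribed finite horizon, and over the infinite horizon after a finite delay. The precise assumptions are that the $k$ dominant poles are positive, simple and separated from the others, and that $k$ associated compound systems retain their dominant poles. The remaining poles are arbitrary. For $k=1$, this is the positive realization theorem for positive impulse responses with a simple dominant pole.

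## I. INTRODUCTION

A linear system is externally positive if its impulse response is nonnegative, and internally positive if its state-space matrices are. Most tools for positive systems need the internal property [1], whereas only the external one is visible from inputs and outputs. The *positive realization theorem* connects the two. It states that a nonnegative impulse response with a unique dominant pole has a nonnegative realization, in general of more than minimal order [2], [3]. Its geometric formulation goes back to [4].

Positivity is the case $k=1$ of *$(k-1)$-variation bounding*, the preservation of the set of signals with at most $k-1$ sign changes. For larger $k$, there is a state-space theory of autonomous systems [5], [6] and an input–output theory [7], [8]. Within the latter, Liu, Ashani and Grussler [9] characterized strictly variation bounding Hankel operators through $k$ generalized compound systems. They also observed that the two theories constrain the dominant poles differently.

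The known links between the theories lead mainly from the state to the Hankel operator. Grussler, Burghi and Sojoudi [10] introduced internally Hankel $k$-positive systems. They realized all relaxation systems in this form and gave a geometric criterion for minimal realizations, but left the non-minimal case open [10, Remark 3.1]. Grussler, Roth and Tong [11] used variation bounding controllability and observability operators as a sufficient certificate. They also gave an example, without a pole gap, that admits no 2-sign consistent state matrix. To our knowledge, no counterpart of the positive realization theorem is available for variation bounding with $k\ge2$.

This work provides one for *$k$-regular* systems (Definition 3), a class that contains almost every strictly $(k-1)$-variation bounding system of a given order $n>k$. For a $k$-regular system with a strictly $(k-1)$-variation bounding Hankel operator, we prove the following.

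1. There is a time-invariant realization in which every past input with at most $k-1$ sign changes produces a state with at most $k-1$ sign changes, and the free dynamics preserve this bound. Every such state produces at most $k-1$ sign changes in each output window of a length fixed in advance (Theorem 1).
2. More generally, any two of the state matrix, the controllability operator and the observability operator can be made $(k-1)$-variation bounding. The third then has this property after finitely many steps (Theorems 1 and 2).

We obtain all three properties at once in two situations: after discarding finitely many samples of the impulse response, or when the non-dominant poles are sufficiently small. Whether this is possible for every $k$-regular system is not decided here.

Three classical ideas enter the construction. A delay line stores the beginning of the impulse response, as in positive realization [12]. A ring is closed with a sign that depends on the parity of $k$, as in monotone cyclic feedback systems [13]. Suitable eigenvectors make high matrix powers totally positive (see [14]). The new step is to run many delay lines in parallel and to place the non-dominant modes in a pattern across them that a rank-$k$ feedback cannot see. An exponentially small perturbation then creates these modes exactly, while the signs of the relevant minors persist.

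Section II collects the background. The realization theorems are derived in Section III and illustrated in Section IV. Section V lists the questions that remain.

## II. PRELIMINARIES

### A. Notations

We write $(k:l)=\{k,\dots,l\}$, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. Eigenvalues $\lambda_i(X)$ and poles $p_i$ are listed with multiplicity and by descending modulus. Matrices may have infinitely many rows or columns, and they act on finitely supported vectors. A sequence $f$ on $\mathbb Z_{\ge0}$ is regarded as an infinite column, and $z$ denotes the shift $(zf)(t)=f(t+1)$.

### B. Variation bounding maps

Let $\mathrm S^-(u)$ be the number of sign changes in $u$ after its zeros are deleted. Let $\mathrm S^+(u)$ be the largest number that can be obtained by assigning signs to the zeros.

**Definition 1.** A matrix $X$ is *$(k-1)$-variation bounding* if $u\ne0$ and $\mathrm S^-(u)\le k-1$ imply $\mathrm S^-(Xu)\le k-1$. It is *strictly* so if they imply $\mathrm S^+(Xu)\le k-1$.

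### C. Total Positivity Theory

The compound matrix $X_{[j]}$ lists the $j$-minors of $X$ in lexicographic order. The Cauchy–Binet formula reads $(XY)_{[j]}=X_{[j]}Y_{[j]}$. For square $X$, the eigenvalues of $X_{[j]}$ are the products of $j$ eigenvalues of $X$ with distinct indices.

A matrix is *(strictly) $k$-sign consistent* if its $k$-minors have a common (strict) sign. It is *(strictly) $k$-positive* if its minors of order at most $k$ are nonnegative (positive), and *(strictly) totally positive* if this holds for all orders. We abbreviate "strictly totally positive" by STP. A $j$-minor is *row-initial* if it uses the first $j$ rows and consecutive columns, and *column-initial* in the transposed situation.

The following facts are standard. For items 1–4 see [15] and [11], and for item 5 see [16, Theorem 4.1].

**Proposition 1.**
1. A $k$-positive matrix is $(k-1)$-variation bounding.
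2. A strictly $k$-sign consistent matrix is strictly $(k-1)$-variation bounding.
3. If $X$ is $k$-sign consistent with $k$ columns and rank $k$, then $\mathrm S^-(Xu)\le k-1$ for all $u$.
4. The matrix $(\mu_i^{t_j})$ is STP if the $\mu_i>0$ and the real $t_j$ are strictly increasing. The matrix $(\eta^{(i-j)^2})$ is STP if $0<\eta<1$.
5. A matrix is STP if all its row-initial and column-initial minors are positive.

Our realization is $k$-sign consistent without being $k$-positive. The following matrix is responsible for the difference.

**Lemma 1.** Let $\nu>k$ and $\Sigma x=((-1)^{k-1}x_\nu,x_1,\dots,x_{\nu-1})$. Then $\Sigma_{[k]}$ is a permutation matrix, and $\Sigma$ and $\Sigma^{\mathsf T}$ are $(k-1)$-variation bounding.

*Proof.* The factor $(-1)^{k-1}$ cancels the sign of a cyclic permutation of $k$ rows, which gives the first claim. Suppose that $k+1$ entries of $\Sigma x$ alternate in sign. If the first entry of $\Sigma x$ is not among them, they also alternate in $x$. Otherwise, the last of them has the sign opposite to $x_\nu$, so the last $k$ of them followed by $x_\nu$ alternate in $x$. Finally, $\Sigma^{\mathsf T}=\pm\Sigma^{\nu-1}$. ∎

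### D. System Operators

A realization $(A,b,c)$ of an impulse response $g$ is a finite-dimensional real system
$$x(t+1)=Ax(t)+bu(t),\qquad y(t)=cx(t),$$
with scalar input and output and $g(t)=cA^{t-1}b$ for $t\ge1$. The order $n$ and the poles $p_1,\dots,p_n$ of $g$ refer to a minimal realization. We set
$$\mathcal C(A,b)=[\,b\ \ Ab\ \ A^2b\ \cdots],\qquad \mathcal O(A,c)=\mathcal C(A^{\mathsf T},c^{\mathsf T})^{\mathsf T},$$
and write $\mathcal C^L$ and $\mathcal O^L$ for their first $L$ columns and rows. With $h(t):=g(t+1)$, the Hankel operator is
$$\mathcal H_g=[\,h\ \ zh\ \ z^2h\ \cdots]=\mathcal O(A,c)\,\mathcal C(A,b).$$
The next definition adapts [10, Definition 3.1].

**Definition 2.** A realization is *internally $(k-1)$-variation bounding* if $A$, $\mathcal C(A,b)$ and $\mathcal O(A,c)$ are $(k-1)$-variation bounding.

For $s=(s_1<\dots<s_k)$, let $\det_s[f_1\cdots f_k]=\det(f_b(s_a))_{a,b}$, and let $o=(0,\dots,k-1)$. The *generalized compound systems* of [9] have, up to a common sign, the impulse responses
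$$g_j(t)=\det\nolimits_o[\,h\ \cdots\ z^{k-j-1}h\ \ \ z^{t+k-j-1}h\ \cdots\ z^{t+k-2}h\,],\qquad j\in(1:k).$$
Thus $g_j$ combines $k-j$ fixed columns of $\mathcal H_g$ with $j$ moving ones.

**Proposition 2** ([9, Theorem 1])**.** For $1\le k\le n$, the following are equivalent: $\mathcal H_g$ is strictly $(k-1)$-variation bounding; $\mathcal H_g$ is strictly $k$-sign consistent; all $g_j(t)$ with $j\in(1:k)$ and $t\ge1$ have a common strict sign.

**Proposition 3** ([8, Eq. (20) and Lemma 4])**.** For strictly increasing $k$-tuples $s$ and $t$ in $\mathbb Z_{\ge0}$, there are finitely many strictly increasing $k$-tuples $u$ and integers $\ell^u_{s,t}\ge0$ such that every sequence $f$ satisfies
$$\det\nolimits_s[z^{t_1}f\cdots z^{t_k}f]=\sum_u\ell^u_{s,t}\det\nolimits_o[z^{u_1}f\cdots z^{u_k}f].$$

The $\ell^u_{s,t}$ are Littlewood–Richardson coefficients, and they are not all zero. Hence $\mathcal H_g$ is strictly $k$-sign consistent as soon as its first $k$ rows are.

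## III. MAIN RESULTS

Our aim is to pass from the external conditions in Proposition 2 to a realization. We do so under the following assumption, which is shown to be generic in Proposition 4.

**Definition 3.** Let $1\le k<n$. The impulse response $g$ is *$k$-regular* if

- (R1) $p_1>\dots>p_k>|p_{k+1}|$, and
- (R2) $\lim_{t\to\infty}g_j(t)/\Lambda_j^t\ne0$ for $j\in(1:k)$, where $\Lambda_j:=p_1\cdots p_j$.

Condition (R2) says that the pole $\Lambda_j$ is not cancelled in the $j$-th generalized compound system. For $j=k$, it follows from (R1).

In Subsections A–C, $g$ is $k$-regular and $\mathcal H_g$ is strictly $k$-sign consistent with sign $\varepsilon$.

### A. Uniform Sign Consistency

We first show that the infinitely many minors of $\mathcal H_g$ tolerate a common perturbation. Relabel the dominant poles as $\mu_1<\dots<\mu_k$, let $D=\operatorname{diag}(\mu_1,\dots,\mu_k)$, and fix
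$$|p_{k+1}|<\rho<\mu_0<\mu_1 .$$
A minimal realization splits as
$$h(t)=\sum_{i=1}^k\xi_i(t)+c_2A_2^tb_2,\qquad \xi_i(t)=a_i\mu_i^t,\quad a_i\neq0,$$
where $A_2$ has the eigenvalues $p_{k+1},\dots,p_n$. Put $E=[\xi_1\cdots\xi_k]$ and $\mathcal O_2=\mathcal O(A_2,c_2)$.

Let $\mathcal E$ be the space of sequences $f=Ex+f_0$ with finite norm
$$\|f\|=\|x\|_1+\sup_t|f_0(t)|\,\mu_0^{-t},$$
and write $\pi f=x$. Then $\pi h=\mathbf 1$ and $\pi z=D\pi$.

For $j\le k$ and $t=(t_1\le\dots\le t_j)$, define the weight
$$w(t)=\mu_{k-j+1}^{t_1}\cdots\mu_k^{t_j}.$$
We write $\alpha\gtrsim\beta$ if $\alpha\ge\delta\beta$ for some $\delta>0$ that is independent of the tuples involved and of the line length $N$ used below. For a $k\times j$ matrix, $\Delta$ denotes the minor formed from the last $j$ rows. For strictly increasing $t$, the Vandermonde minor $v(t)=\Delta[D^{t_1}\mathbf 1\cdots D^{t_j}\mathbf 1]$ satisfies
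$$w(t)\gtrsim v(t)\gtrsim w(t).\tag{1}$$
Indeed, $w(t)$ is the largest term in its Leibniz expansion. Moreover, $v(t)/v(0,\dots,j-1)$ is a Schur polynomial, which has nonnegative coefficients and contains the monomial $w(t)/w(0,\dots,j-1)$.

**Lemma 2.** There are $C$ and $\theta<1$ such that (a) and (b) hold for all $f_1,\dots,f_k$ of norm at most one, all $s$ and all $0=t_0\le t_1\le\dots\le t_k$.

(a) The minor $\det_s[z^{t_1}f_1\cdots z^{t_k}f_k]$ has modulus at most $Cw(s)w(t)$.

(b) For $i\in(0:k-1)$, it differs by at most $C\theta^{t_{i+1}-t_i}w(s)w(t)$ from
$$\det\nolimits_s[z^{t_1}f_1\cdots z^{t_i}f_i\ \ \xi_{i+1}\cdots\xi_k]\cdot\Delta[D^{t_{i+1}}\pi f_{i+1}\cdots D^{t_k}\pi f_k].$$

(c) Let $y(t)=\sum_{i=1}^k\mu_i^ty_i$ with fixed vectors $y_i$, and let $j\le k$ and $\eta\le1$. If each column $y(t_b)$ of $[y(t_1)\cdots y(t_j)]$ is perturbed by at most $\eta\mu_1^{t_b}$ in norm, then the $j$-minors change by $O(\eta)w(t)$, uniformly in $t$.

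*Proof.* Split each $f_b$ into its $k$ modes, labelled $1,\dots,k$, and its remainder, labelled $0$. Expand the minor by multilinearity. A term in which a nonzero label occurs twice has proportional columns and vanishes.

Consider any other term, with labels $\nu_1,\dots,\nu_k$. Its $(a,b)$ entry is bounded by a constant times $\mu_{\nu_b}^{s_a+t_b}$. The product of any $l$ of the rates $\mu_{\nu_b}$ is at most $\Lambda_l$. It is at most $\theta\Lambda_l$, with $\theta=\max_i\mu_{i-1}/\mu_i$, unless their labels are $k-l+1,\dots,k$. Therefore
$$\prod_b\mu_{\nu_b}^{t_b}=\prod_b(\mu_{\nu_b}\cdots\mu_{\nu_k})^{t_b-t_{b-1}}\le w(t).\tag{2}$$
The same holds for $s$ after any permutation of the labels, so the Leibniz formula gives (a).

The terms with $\{\nu_{i+1},\dots,\nu_k\}=(i+1:k)$ sum to the product in (b). In all other terms, (2) gains the factor $\theta^{t_{i+1}-t_i}$.

For (c), use the same expansion with $j$ columns and assign the rate $\mu_1$ to the perturbation. Each term that contains a perturbation has a factor $\eta$. ∎

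**Definition 4.** Consider a matrix whose columns are given in the form $z^{t}f$, with $f\in\mathcal E$ and nondecreasing *exponents* $t$. It has *margin* $\delta>0$ if $\varepsilon$ times each $k$-minor, with rows $s$ and exponents $t$, is at least $\delta w(s)w(t)$. A tuple $\Phi=[\phi_1\cdots\phi_q]\in\mathcal E^q$ is *uniform* if $[\Phi\ \ z\Phi\ \ z^2\Phi\ \cdots]$ has a margin.

By Lemma 2(a) and multilinearity, a margin survives when the sequences $f$, taken from a bounded set, are changed by sufficiently little in norm. The admissible change does not depend on the exponents or on the number of columns. In particular, the uniform tuples form an open subset of $\mathcal E^q$.

**Lemma 3.** The sequence $h$ is uniform.

*Proof.* For $i\in(0:k)$ and $\mathcal I=\{t_1<\dots<t_i\}$, let
$$\chi(\mathcal I)=\varepsilon\det\nolimits_o[z^{t_1}h\cdots z^{t_i}h\ \ \xi_{i+1}\cdots\xi_k].$$
For $i=k$, these numbers are positive by assumption. For $i<k$, append $k-i$ consecutive exponents and let them tend to infinity. Lemma 2(b) then gives $\chi(\mathcal I)\ge0$, and (R2) gives $\chi(\{0,\dots,i-1\})>0$. This includes $\chi(\emptyset)>0$.

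We show by downward induction on $i$ that all $\chi(\mathcal I)$ are positive. Let $1\le i<k$, let $\mathcal I$ have $i-1$ elements, and let $\alpha<\beta<\gamma$ lie outside $\mathcal I$. Writing unions by juxtaposition, the three-term Plücker relation for the columns $z^\alpha h,z^\beta h,z^\gamma h,\xi_{i+1}$ reads
$$\chi(\mathcal I\alpha\gamma)\chi(\mathcal I\beta)=\chi(\mathcal I\alpha\beta)\chi(\mathcal I\gamma)+\chi(\mathcal I\beta\gamma)\chi(\mathcal I\alpha).$$
By the induction hypothesis, $\chi(\mathcal I\alpha)>0$ implies $\chi(\mathcal I\beta)>0$. Every $i$-element set arises from $\{0,\dots,i-1\}$ by raising one element at a time, starting with the largest. This completes the induction.

Next, we claim that
$$\varepsilon\det\nolimits_o[z^{t_1}h\cdots z^{t_k}h]\gtrsim w(t).\tag{3}$$
Otherwise, the ratio of the two sides tends to zero along a sequence of tuples. Along a subsequence, $t_1,\dots,t_i$ are constant and $t_{i+1}\to\infty$ for some $i<k$. Then Lemma 2(b), (1) and $\chi(\{t_1,\dots,t_i\})>0$ bound the ratio away from zero, a contradiction.

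The Hankel minors of the sequence $\sum_{i=1}^k\mu_i^t$ are $v(s)v(t)$. Applying Proposition 3 to this sequence and to $h$, we obtain from (1) and (3) that
$$\varepsilon\det\nolimits_s[z^{t_1}h\cdots z^{t_k}h]\gtrsim\sum_u\ell^u_{s,t}\,v(o)v(u)=v(s)v(t)\gtrsim w(s)w(t).\qquad∎$$

### B. Parallel Delay Lines

The columns of $\mathcal H_g$ are the free responses of one infinite delay line. The next lemma inserts further columns between them, which will be the responses of parallel lines.

**Lemma 4.** For every $q\ge1$, there is a uniform $\Phi\in\mathcal E^q$ with first column $h$ such that $[\pi\Phi\ \ D\pi\Phi]$ is STP and $\Phi=E\pi\Phi+\mathcal O_2Y_0$ for some matrix $Y_0$.

*Proof.* Let $0<\eta<1$. Put $\psi(i)=\binom{qk}{i}\eta^i$ for $i\in(0:qk)$, and $\psi(i)=0$ otherwise. The Toeplitz matrix $(\psi(\alpha-\beta))_{\alpha,\beta\ge1}$ is the $qk$-th power of the bidiagonal matrix with diagonal $1$ and subdiagonal $\eta$, so it is totally positive.

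Its minor with rows $\alpha_a$ and columns $\beta_a$ is at least $\eta^{\sum_a(\alpha_a-\beta_a)}$ whenever all $\alpha_a-\beta_a$ lie in $(0:qk)$. To see this, keep only the Cauchy–Binet term that passes through the index sets $\{\min(\beta_a+i,\alpha_a)\}_a$, $i\in(0:qk)$.

Define the polynomials
$$\omega_l(x)=\frac1{\psi(q-1)}\sum_{i\ge0}\psi(qi+q-l)\,x^i,\qquad l\in(1:q).$$
As $\eta\to0$, we have $\omega_1\to1$. The free responses of the minimal realization form a finite-dimensional $z$-invariant subspace of $\mathcal E$. For small $\eta$, it therefore contains a solution of $\omega_1(z)h_\eta=h$, and $h_\eta\to h$. By Lemma 3, we can fix $\eta$ such that $h_\eta$ is uniform and $x:=\pi h_\eta>0$.

Set $\phi_l=\omega_l(z)h_\eta$. Then $\phi_1=h$, and
$$[\Phi\ \ z\Phi\ \cdots]=[h_\eta\ \ zh_\eta\ \cdots]\,\Omega.$$
The coefficient of $z^uh_\eta$ in $z^t\phi_l$ is $\psi(\alpha-\beta)/\psi(q-1)$, with $\alpha=qu+q$ and $\beta=qt+l$. Hence $\Omega$ is totally positive.

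Given $j\le k$ columns with exponents $t_a$, choose the rows $u_a=t_a+a-1$. Then $0\le\alpha_a-\beta_a<qk$, so this minor of $\Omega$ is bounded below by a positive constant. Also, $w(u)/w(t)$ is constant. The Cauchy–Binet formula now shows that $\Phi$ is uniform. Applied with the STP matrix $[x\ \ Dx\ \cdots]$ as first factor, it shows that $[\pi\Phi\ \ D\pi\Phi]$ is STP. ∎

### C. Terminal Block

The delay lines will end in a block that carries the dominant poles. We first choose its coordinates.

**Lemma 5.** Let $Z\in\mathbb R^{k\times k}$ and $X_0\in\mathbb R^{k\times q}$, $q\ge k$, be such that $[Z\ \ X_0\ \ DZ]$ is STP. Then $[V^{-1}X_0\ \ V^{-1}DV]$ is STP for some invertible $V$.

*Proof.* Factor $Z=Z_LZ_U$, where $Z_L$ is unit lower triangular and $Z_U$ is upper triangular with positive diagonal. Put
$$[X_1\ \ D_1]=Z_L^{-1}[X_0\ \ DZ_L]=Z_L^{-1}[X_0\ \ DZZ_U^{-1}].$$
Every row-initial minor of this matrix that contains a column of $X_1$ is a positive multiple of the corresponding minor of $[X_0\ \ DZ]$.

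Now consider the column-initial minor with rows $(a+1:a+j)$. Multiplied by the first $a$ diagonal entries of $Z_U$, it equals the minor formed from the first $a+j$ rows, the first $a$ columns of $Z$ and the first $j$ columns of $X_0$. Thus both families of minors are positive, and they remain so under small perturbations.

By Proposition 1.5, it remains to make the row-initial minors of $D_1$ positive through a similarity close to the identity. The matrix $R_\eta=\big(\binom{j-1}{i-1}\eta^{j-i}\big)_{i\le j}$ is upper triangular, with $R_0=I$. For $\eta>0$, its row-initial minors are powers of $\eta$. Since $D_1$ is lower triangular with diagonal $\mu_1,\dots,\mu_k$, the matrix
$$J=D_1R_\eta\operatorname{diag}(d)$$
has positive row-initial minors for $\eta>0$ and $d>0$.

For $\eta=0$, its eigenvalues are $\mu_id_i$. By the implicit function theorem, there is $d(\eta)\to\mathbf 1$ for which $J$ has the eigenvalues $\mu_i$. These are simple and $J\to D_1$, so $J=V_\eta^{-1}D_1V_\eta$ with $V_\eta\to I$. Take $V=Z_LV_\eta$ for small $\eta>0$. ∎

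**Lemma 6.** Let $\Phi$ be uniform with first column $h$. Let $X=V^{-1}\pi\Phi$ and $J=V^{-1}DV$ be such that $[X\ \ J]$ is STP. For every $m>k$, there are $U\in\mathbb R^{k\times m}$ and an STP matrix $W\in\mathbb R^{m\times k}$, depending only on $X$, $J$ and $m$, such that $UW=I$ and the following hold.

(a) $M:=[X\ \ JU]$ is STP.

(b) For $N\ge1$, every minor of
$$\Gamma_N:=[X\ \ JX\ \cdots\ J^{N-2}X\ \ J^{N-1}M]$$
is $\gtrsim w(t)$, where $t$ lists the displayed exponents of its columns.

(c) For large $N$, the matrix
$$F_N:=[\Phi\ \ z\Phi\ \cdots\ z^{N-1}\Phi\ \ z^{N-1}EVJU]$$
has a margin that is independent of $N$.

*Proof.* (a) Let $W=(\eta^{(i-j)^2})$ and $U=(W^{\mathsf T}W)^{-1}W^{\mathsf T}$. As $\eta\to0$, we have $W^{\mathsf T}W\to I$, so $[X\ \ J(W^{\mathsf T}W)^{-1}]$ is STP for small $\eta$. Multiplying it by $\operatorname{diag}(I,W^{\mathsf T})$ gives $M$, which is STP by Cauchy–Binet.

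(b) The positive matrix $J_{[j]}$ has Perron root $\Lambda_j$. Hence, entrywise,
$$J_{[j]}^t\mathbf 1\gtrsim\Lambda_j^t\mathbf 1.\tag{4}$$
We use induction on the number $j$ of selected columns. If all have the same exponent, then (a) and (4) give the claim. Otherwise, they form a matrix
$$J^{t_1}[X'\ \ J]\operatorname{diag}(I,\Gamma').$$
Here $X'$ consists of $a\ge1$ columns of $X$, and $\Gamma'$ consists of $j-a$ columns of $\Gamma_{N-t_1-1}$, with exponents $t'=(t_b-t_1-1)_{b>a}$. By Cauchy–Binet, (4) and the induction hypothesis, all its $j$-minors are $\gtrsim\Lambda_j^{t_1}w(t')=w(t)/\Lambda_{j-a}$.

(c) We have $\pi F_N=V\Gamma_N$. Since $VJ=DV$, the last row of $V_{[j]}$ is a left Perron vector of $J_{[j]}$, so its entries have one strict sign. This sign is positive, because $V$ maps the columns $J^tXe_1$ of $\Gamma_N$ to $D^t\mathbf 1$, and $v(t)>0$. By (b), any $j\le k$ columns of $\pi F_N$ with exponents $t$ therefore satisfy
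$$\Delta\gtrsim w(t).\tag{5}$$

Suppose that (c) fails. Then there are minors of $F_N$, with $N\to\infty$, whose ratios to $\varepsilon w(s)w(t)$ have a nonpositive upper limit. Along a subsequence, the first $i$ columns $f_1,\dots,f_i$ are fixed columns of $[\Phi\ \ z\Phi\ \cdots]$, and all later exponents tend to infinity. As $\Phi$ is uniform, $i<k$.

Append $z^\tau h,\dots,z^{\tau+k-i-1}h$ to $f_1,\dots,f_i$ and let $\tau\to\infty$. Uniformity and Lemma 2(b) give
$$\varepsilon\det\nolimits_s[f_1\cdots f_i\ \ \xi_{i+1}\cdots\xi_k]\gtrsim w(s).$$
Together with (5), Lemma 2(b) now shows that the ratios have a positive lower limit, a contradiction. ∎

### D. Realization Theorem

Closing the delay lines and the terminal block into a ring gives our main result.

**Theorem 1.** Let $g$ be $k$-regular. Then the following are equivalent:

1. $\mathcal H_g$ is strictly $(k-1)$-variation bounding.
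2. $g$ has a realization in which $A$ and $\mathcal O^k(A,c)$ are $k$-sign consistent and $\mathcal C(A,b)$ is strictly $k$-sign consistent.

In this case, for every $L\ge k$, the realization can be chosen such that also

- (i) $A$, $\mathcal C(A,b)$ and $\mathcal O^L(A,c)$ are $(k-1)$-variation bounding;
- (ii) $A_{[k]}$ is nonnegative and primitive, $\lambda_i(A)=p_i$ for $i\in(1:k)$, and $|\lambda_{k+1}(A)|<p_k$;
- (iii) $\mathcal O(A,cA^\tau)$ is strictly $k$-sign consistent for all large $\tau$.

The theorem remains true when controllability and observability exchange roles.

*Proof.* Assume item 2. Since $n>k$, the matrix $\mathcal O^k(A,c)$ has rank $k$. By Cauchy–Binet, the first $k$ rows $\mathcal O^k(A,c)\mathcal C(A,b)$ of $\mathcal H_g$ are strictly $k$-sign consistent. Propositions 3 and 2 give item 1.

Now assume item 1. We construct the realization with exchanged roles. The stated one is its transpose $(A^{\mathsf T},c^{\mathsf T},b^{\mathsf T})$.

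*Step 1: The lines.* Let $q=n+1$. Apply Lemma 4 with $q+k$ columns. Call the first $q$ of them $\Phi_0$ and the last $k$ of them $\Phi_1$. With $Z=D^{-1}\pi\Phi_1$, the matrix
$$[Z\ \ \pi\Phi_0\ \ DZ]=D^{-1}[\pi\Phi_1\ \ D\pi\Phi_0\ \ D\pi\Phi_1]$$
is STP. Lemma 5 gives $V$ such that $[X\ \ J]=[V^{-1}\pi\Phi_0\ \ V^{-1}DV]$ is STP. The tuple $\Phi_0=EVX+\mathcal O_2Y_0$ is uniform and has first column $h$.

*Step 2: The non-dominant modes.* Fix any STP matrix $W_0\in\mathbb R^{q\times k}$. Its last $k$ rows form an invertible block, so we can choose the last $k$ columns of
$$Y=[\,b_2\ \ I_{n-k}\ \ *\,]\in\mathbb R^{(n-k)\times q}$$
such that $YW_0=0$. Let $Y^+$ be a right inverse of $Y$.

Form $\Phi$ from $\Phi_0$ by replacing $Y_0$ with $Y$ in all rows $t\ge T$. This changes neither the first column nor the image under $\pi$. Since $|p_{k+1}|<\mu_0$, we have $\Phi\to\Phi_0$ in $\mathcal E^q$ as $T\to\infty$. Fix $T\ge1$ such that $\Phi$ is uniform.

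Let $A_3$ be the $T\times T$ matrix with ones on the superdiagonal and zeros elsewhere, and let $\mathcal O_3=\mathcal O(A_3,e_1^{\mathsf T})$. Let $Q$ consist of the first $T$ rows of $\mathcal O_2(Y_0-Y)$. Then
$$\Phi=EVX+\mathcal O_2Y+\mathcal O_3Q=\mathcal O(\bar A,\bar c)\bar B,$$
where
$$\bar A=\operatorname{diag}(J,A_2,A_3),\qquad \bar B=\begin{bmatrix}X\\Y\\Q\end{bmatrix},\qquad \bar c=[\,(a_1\cdots a_k)V\ \ \ c_2\ \ \ e_1^{\mathsf T}\,]$$
and $(a_1\cdots a_k)$ is the row vector of the dominant coefficients.

*Step 3: The coupling.* Take $U$, $W$ and $M$ from Lemma 6 with $m=k+T$. Complete them so that
$$\begin{bmatrix}U\\U'\end{bmatrix}[\,W\ \ W'\,]=I_m.\tag{6}$$
Let $W_2=W_0\operatorname{diag}(\gamma,\dots,\gamma^k)$. For large $\gamma$, the matrix $\begin{bmatrix}W\\W_2\end{bmatrix}$ is STP. Indeed, in the Laplace expansion of any minor, the highest power of $\gamma$ assigns the last columns to the rows of $W_2$, and its coefficient is positive. Consequently,
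$$K^0=\begin{bmatrix}W\\W_2\end{bmatrix}M$$
is a strictly $k$-positive square matrix. Note that $YW_2=0$.

For $N>T$ and $0<\eta<1$, put $\kappa=(-1)^{k-1}\rho^N$ and $\Theta=\operatorname{diag}(\eta^T,\dots,\eta)$, so that $\Theta A_3\Theta^{-1}=\eta A_3$. With columns split into blocks of widths $q$ and $m$, define
$$\begin{aligned}
K_2&=W_2M+\kappa^{-1}Y^+[\,A_2^NY\ \ 0\,],\\
K_1&=W\big(M-\kappa J^{-N}XK_2\big)+W'\big([\,0\ \ \eta A_3U'\,]-\Theta QK_2\big).
\end{aligned}$$
Because $|p_{k+1}|<\rho<p_k$, both $\kappa^{-1}A_2^N$ and $\kappa J^{-N}$ tend to zero. Hence $\begin{bmatrix}K_1\\K_2\end{bmatrix}\to K^0$ as $N\to\infty$ and $\eta\to0$. Fix $\eta$ such that this matrix is strictly $k$-positive for all large $N$.

*Step 4: The realization.* The state is $(x_0,\dots,x_{N-1},x_N)$, with $x_0,\dots,x_{N-1}\in\mathbb R^q$ and $x_N\in\mathbb R^m$. With $\zeta=(x_{N-1},x_N)$, define
$$A(x_0,\dots,x_N)=(\kappa K_2\zeta,\ x_0,\dots,x_{N-2},\ K_1\zeta).\tag{7}$$
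Further, let
$$\bar P=\begin{bmatrix}J^NU\\0\\\kappa\Theta^{-1}U'\end{bmatrix},\qquad P=[\bar B\ \ \bar A\bar B\ \cdots\ \bar A^{N-1}\bar B\ \ \bar P],\qquad b=e_1,\qquad c=\bar cP.$$
By (6), $YW_2=0$ and $A_3^N=0$,
$$\bar PK_1+\kappa\bar BK_2=\begin{bmatrix}J^NX&J^{N+1}U\\A_2^NY&0\\0&\kappa A_3\Theta^{-1}U'\end{bmatrix}=[\bar A^N\bar B\ \ \bar A\bar P].$$
This says that $PA=\bar AP$. Therefore
$$\mathcal O(A,c)=\mathcal O(\bar A,\bar c)P=F_N+[\,0\ \ \kappa\,\mathcal O_3\Theta^{-1}U'\,].\tag{8}$$
The first column of (8) is $h$, so $(A,b,c)$ realizes $g$.

*Step 5: The signs.* Delaying a sequence $f$ with $\pi f=0$ by $N-1$ steps multiplies its norm by $\mu_0^{1-N}$. Each column of the last term in (8) is thus of the form $z^{N-1}f$ with $\|f\|=O((\rho/\mu_0)^N)$. By Lemma 6(c) and the stability of margins, $\mathcal O(A,c)$ is strictly $k$-sign consistent for large $N$. Fix $N\ge L$ so large that this and Step 3 apply.

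The matrix $\mathcal C^L(A,b)=[e_1\ \ e_{q+1}\ \cdots\ e_{(L-1)q+1}]$ is totally positive. Moreover, (7) can be written as
$$A=\Sigma^q\operatorname{diag}\left(I,\begin{bmatrix}K_1\\\rho^NK_2\end{bmatrix}\right),\tag{9}$$
where the second factor is $k$-positive. By Lemma 1 and Proposition 1, $A_{[k]}\ge0$, and both $A$ and $A^{\mathsf T}$ are $(k-1)$-variation bounding. Proposition 1 also applies to $\mathcal O(A,c)$, $\mathcal C^L(A,b)$ and their transposes. This proves item 2 and (i).

*Step 6: The spectrum.* By (9), an edge in the graph of $A_{[k]}$ acts on a set of $k$ state indices as follows. Indices in $x_0,\dots,x_{N-2}$ advance by one stage. Indices in $x_{N-1}$ or $x_N$ are replaced by equally many arbitrary indices in $x_N$ or $x_0$.

Fix a set of $k$ indices in $x_N$. It has a loop, and every set leads to it. It also leads to every set in $N$ steps: release at step $N-j$ those indices that must end in $x_j$. Hence $A_{[k]}$ is primitive.

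The first $k$ rows of $P$ are $\Gamma_N$, so $\Gamma_NA=J\Gamma_N$. Thus $p_1,\dots,p_k$ are eigenvalues of $A$, and $(\Gamma_N)_{[k]}>0$ is a left Perron vector of $A_{[k]}$ with root $\Lambda_k$. Any further eigenvalue $\lambda$ of $A$ gives a further eigenvalue $p_1\cdots p_{k-1}\lambda$ of $A_{[k]}$. Primitivity forces $|\lambda|<p_k$, which proves (ii).

*Step 7: The delay.* By Step 6, $\ker\Gamma_N$ has an $A$-invariant complement. So there is a matrix $R$ with $AR=RJ$ and $\Gamma_NR=I$. Then $R_{[k]}$ is a right Perron vector with $(\Gamma_N)_{[k]}R_{[k]}=1$, and hence positive. Moreover,
$$A^tb=RJ^tXe_1+o(\mu_1^t).$$
By Lemma 6(b), the $k$-minors formed from the first term at times $t_1<\dots<t_k$ are $\gtrsim w(t)$. By Lemma 2(c), the second term cannot change their signs once $t_1$ is large. Thus $\mathcal C(A,A^\tau b)$ is strictly $k$-sign consistent for all large $\tau$, which is (iii) with exchanged roles. ∎

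By (ii), the realization is asymptotically stable whenever $g$ is. For $k=1$ and $g>0$, it has nonnegative $A$, $b$ and $c$, as in [2], [3]. For general $k$, the realization $(A,b,cA^\tau)$ gives the following.

**Corollary 1.** Let $g$ be $k$-regular with strictly $(k-1)$-variation bounding $\mathcal H_g$. For all large $\tau$, the impulse response $g(t+\tau)$, $t\ge1$, has an internally $(k-1)$-variation bounding realization with property (ii).

### E. Controllability and Observability Operators

If the ring is left open, both operators can be made variation bounding. The sufficient certificate of [11] therefore exists for every $k$-regular system with a strictly variation bounding Hankel operator.

**Theorem 2.** Let $g$ be $k$-regular with strictly $(k-1)$-variation bounding $\mathcal H_g$. Then $g$ has a realization in which $\mathcal C(A,b)$ is $k$-positive, $\mathcal O(A,c)$ is strictly $k$-sign consistent, and $A^t$ is $k$-positive for all large $t$.

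Moreover, there is $\rho_*>0$, depending only on $n$ and $p_1,\dots,p_k$, such that $A$ itself can be taken $k$-positive if $|p_{k+1}|<\rho_*$. The realization is then internally $(k-1)$-variation bounding.

*Proof.* Apply Lemma 5 with the columns $D^{l/(2k)}\mathbf 1$, where $l\in(-k:-1)$ for $Z$ and $l\in(0:k-1)$ for $X_0$. Then $[x\ \ J]=[V^{-1}\mathbf 1\ \ V^{-1}DV]$ is STP. Apply Lemma 6 with $\Phi=h$ and $m=n$, and choose $U'$ and $W'$ as in (6). All these matrices depend only on $n$ and the dominant poles. Put
$$\tilde A=WJU+W'A_2U',\qquad \tilde b=Wx+\rho^{-N}W'A_2^Nb_2.$$
For scalars $x_0,\dots,x_{N-1}$ and $x_N\in\mathbb R^n$, define
$$A(x_0,\dots,x_N)=(0,\ x_0,\dots,x_{N-2},\ \tilde bx_{N-1}+\tilde Ax_N).$$
Define $P$, $b$ and $c$ as in Step 4, now with
$$\bar A=\operatorname{diag}(J,A_2),\qquad\bar B=\begin{bmatrix}x\\b_2\end{bmatrix},\qquad\bar P=\begin{bmatrix}J^NU\\\rho^NU'\end{bmatrix},$$
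and with the third block of $\bar c$ removed. Since $\bar P\tilde b=\bar A^N\bar B$ and $\bar P\tilde A=\bar A\bar P$, we again have $PA=\bar AP$. So $(A,b,c)$ realizes $g$, and
$$\mathcal O(A,c)=F_N+[\,0\ \ \rho^N\mathcal O_2U'\,].$$
As in Step 5, this matrix is strictly $k$-sign consistent for large $N$.

Next, $\mathcal C(A,b)=\operatorname{diag}(I_N,\mathcal C(\tilde A,\tilde b))$, and
$$\tilde A^t\tilde b=WJ^tx+\rho^{-N}W'A_2^{N+t}b_2.$$
The minors of order $j\le k$ formed from the first term are $\gtrsim w(t)$, by Lemma 6(b) and because $W$ is STP. The second term has norm at most $\eta_N\mu_1^t$ with $\eta_N\to0$. By Lemma 2(c), $\mathcal C(A,b)$ is $k$-positive for large $N$.

For $t\ge N$, the first $N$ rows of $A^t$ vanish and the others are $\tilde A^{t-N}B$, where
$$B=[\tilde b\ \ \tilde A\tilde b\ \cdots\ \tilde A^{N-1}\tilde b\ \ \tilde A^N].$$
For $j\le k$, the matrix $\Lambda_j^{-t}(\tilde A^t)_{[j]}$ converges to $W_{[j]}\Pi_jU_{[j]}$, where $\Pi_j>0$ is the Perron projection of $J_{[j]}$. Since $UB=\Gamma_N$ is STP, $A^t$ is $k$-positive for large $t$.

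Finally,
$$[\tilde b\ \ \tilde A]=WM+W'[\rho^{-N}A_2^Nb_2\ \ \ A_2U'],$$
and $WM$ is strictly $k$-positive. Hence there is $\rho_*>0$, depending only on $WM$, $W'$ and $U'$, such that $\|A_2\|_2<\rho_*$ makes $[\tilde b\ \ \tilde A]$, and thus $A$, $k$-positive for large $N$. If $|p_{k+1}|<\rho_*$, a scaled real Jordan form of $A_2$ satisfies this bound. ∎

### F. Pole Configuration

One might expect the internal property to restrict the non-dominant poles. Under (R1), every configuration of nonzero poles occurs.

**Corollary 2.** Let $p_1,\dots,p_n$ be a list of nonzero numbers that is closed under conjugation and satisfies (R1). Then some system with exactly these poles has an internally $(k-1)$-variation bounding realization with property (ii).

*Proof.* Lemma 2 and Definition 4 use only (R1). The sequence $\sum_{i=1}^ka_i\mu_i^t$, with all $a_i\ne0$, is uniform, because its Hankel minors are $v(s)v(t)\prod_ia_i$. It stays uniform when we add a small multiple of a sequence with the poles $p_{k+1},\dots,p_n$. Uniformity implies strict $k$-sign consistency and (R2). Now apply Corollary 1, and note that a shift preserves nonzero poles. ∎

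It remains to justify the term "generic". We identify a system of order $n$ with the $2n$ coefficients of its transfer function.

**Proposition 4.** Let $1\le k<n$. Among the systems of order $n$ with strictly $(k-1)$-variation bounding Hankel operator, the $k$-regular ones have positive Lebesgue measure and the others have measure zero.

*Proof.* The denominators that satisfy (R1) form an open set. For each of them, the proof of Corollary 2 gives a nonempty open set of suitable numerators. This proves the first claim.

Outside a null set, the poles are simple and nonzero, and only conjugate poles share a modulus. Then $h(t)=\sum_ir_ip_i^t$ with all $r_i\ne0$. By Cauchy–Binet, the Hankel minors are
$$\sum_{|\mathcal I|=k}\Big(\prod_{i\in\mathcal I}r_i\Big)\det(p_i^{s_a})_{i\in\mathcal I,a}\,\det(p_i^{t_b})_{i\in\mathcal I,b}.\tag{10}$$
If $p_k$ and $p_{k+1}$ were conjugate, then $g_k$ would be dominated by two nonreal conjugate exponentials and would change sign. Hence $|p_k|>|p_{k+1}|$.

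Add $2\tau$ to all $t_b$ in (10), divide by $(p_1\cdots p_k)^{2\tau}>0$, and let $\tau\to\infty$. This shows that the Hankel matrix of $\sum_{i\le k}r_ip_i^t$ is $k$-sign consistent. Its first $k$ columns have rank $k$, and their span contains $\operatorname{Re}p_i^t$ for every $i\le k$. By Proposition 1.3, these sequences have finitely many sign changes. Thus $p_1,\dots,p_k>0$, which gives (R1).

For fixed poles, each limit in (R2) is a polynomial in the residues. It is not the zero polynomial, since it is nonzero when exactly the $k$ dominant residues are nonzero. So (R2) fails only on a null set. ∎

## IV. EXAMPLE

We illustrate the ring for $k=2$ in a case where one delay line suffices. Let
$$p_1\approx0.837,\qquad p_2\approx0.759,\qquad p_3\approx-0.482$$
be the real roots of $x^5-x^4+0.08$, and let
$$h(t)=p_1^t-2p_2^t+\eta p_3^t.$$
For small $\eta\ne0$, this sequence is uniform, as in the proof of Corollary 2. So $g$ is 2-regular and $\mathcal H_g$ is strictly 1-variation bounding. Since $g$ changes sign, the system is not externally positive.

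No minimal realization has a 2-sign consistent state matrix. Its second compound cannot be nonnegative, because its trace is $p_1p_2+p_3(p_1+p_2)\approx-0.13$. It cannot be nonpositive either, because its only eigenvalue of largest modulus is $p_1p_2>0$.

With five states, we can take
$$A=\begin{bmatrix}0&0&0&0&-0.08\\1&0&0&0&0\\0&1&0&0&0\\0&0&1&0&0\\0&0&0&1&1\end{bmatrix}=\Sigma\operatorname{diag}\left(I_3,\begin{bmatrix}1&1\\0&0.08\end{bmatrix}\right),$$
together with $b=e_1$ and $c=[h(0)\ \cdots\ h(4)]$. By Lemma 1 and Proposition 1, $A$ is 1-variation bounding. So are $\mathcal O(A,c)=[h\ \cdots\ z^4h]$, which is a submatrix of $\mathcal H_g$, and $\mathcal C^5(A,b)=I_5$.

The example also shows where the finite horizon in Theorem 1 comes from. Once the input has gone around the ring, we have $A^6b=e_5-0.08(e_1+e_2)$, and $[b\ \ A^6b]$ has 2-minors of both signs. A single line works here because the poles were chosen as roots of a trinomial. The parallel lines of Section III remove this restriction.

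## V. CONCLUSION

We have extended the positive realization theorem to $k$-regular systems with strictly $(k-1)$-variation bounding Hankel operator, which covers almost all systems of order $n>k$ with this property. For them, the external test of [9] is equivalent to the existence of a realization with $k$-sign consistent $A$ and $\mathcal O^k$ and strictly $k$-sign consistent $\mathcal C$. This realization can be chosen to keep the dominant poles and to bound the variation of the state.

Three questions remain open. The first is whether an internally variation bounding realization exists without the delay of Corollary 1 or the pole bound of Theorem 2. The second is what happens when dominant poles coincide or (R2) fails. The third is how many states are needed, since our proof gives no explicit bound.
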